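# The memory cost of computing bulk eigenvectors of empirical covariance matrices in one pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm reads $n$ independent Gaussian observations in $\mathbb R^p$ once, keeps $S$ bits, and returns a list of at most $p$ vectors. We ask how closely the list can approximate an eigenvector of the sample covariance matrix with a typical index. Suppose that the population eigenvalues are bounded above and below and are spaced on the scale $1/p$. Let $n=p^\alpha$ and $S=p^\beta$, with $\alpha\ge 3/2$ and $1<\beta<2$. We prove that the optimal squared error is
$$p^{o(1)}\min\{1,\;p^5/(n^2S)\}.$$
The upper bound holds for every such population matrix, given the approximate position of the eigenvalue. The lower bound holds for every algorithm when the population eigenbasis is uniformly random. Thus a polynomially small error requires nearly quadratic memory at $n=p^{3/2}$, while nearly linear memory suffices from $n=p^2$ onwards. In between, the empirical eigenvectors can be computed accurately without storing the matrix.

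*Keywords:* covariance matrix, empirical eigenvector, streaming algorithm, memory lower bound, Wishart distribution.

## 1. Introduction

Principal component analysis replaces the eigenvectors of a covariance matrix by those of its empirical counterpart. In high dimension this raises two questions: how large is the resulting error, and what does it cost to compute the empirical eigenvectors? This paper concerns the second question, for eigenvectors in the bulk of the spectrum.

Let $x_1,\dots,x_n$ be independent $N(0,C)$ vectors in $\mathbb R^p$, and let $\tilde C=n^{-1}\sum_t x_tx_t^T$. Write $(\lambda_i,u_i)$ and $(\tilde\lambda_i,\tilde u_i)$ for the eigenpairs of $C$ and $\tilde C$, in ascending order. For fixed $p$, simple eigenvalues and suitably chosen signs, the classical large-sample theory (Anderson, 2003) gives
$$\mathbb E\|\tilde u_i-u_i\|^2\approx \frac{h_i}{n},\qquad h_i=\sum_{j\ne i}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}.\tag{1.1}$$
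Taylor, Restrepo & Meyer (2016) studied $h_i$ for ensembles of population matrices whose eigenvalues are spaced on the scale $1/p$. They found that $h_i$ is typically of order $p^2$, and argued that $n$ must be at least of that order. Their motivation was that the full spectrum is too expensive to compute when $p$ is large. The same obstacle applies to $\tilde u_i$ itself, since merely storing $\tilde C$ takes order $p^2$ numbers.

Streaming methods avoid this cost at the top of the spectrum. Oja's (1982) algorithm and its variants estimate leading eigenvectors in one pass (Jain et al., 2016; Allen-Zhu & Li, 2017; Li et al., 2018; Pham et al., 2026). To reach the $k$th eigenvector they store $k$ vectors, so they need quadratic memory in the bulk. Price & Xun (2024) and Kacham & Woodruff (2024) approximate the top eigenvector of the empirical matrix under gap conditions. Jin & Sidford (2019) treat interior spectral parameters, with repeated access to the data.

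Memory lower bounds are known for parity learning (Raz, 2016), regression (Sharan et al., 2019; OpenAI, 2026) and planted structures (Garg et al., 2026). We know of no earlier result that determines the memory needed for a bulk sample eigenvector.

Our first contribution is a one-pass algorithm. It returns a list that approximates a typical $\tilde u_i$ with squared error about $p^5/(n^2S)$. It applies also to sample sizes below $p^2$, where (1.1) is no longer meaningful. Our second contribution is a matching lower bound for all algorithms, in the orthogonally invariant model. Both are proved for Gaussian data, for polynomial sample sizes $n\ge p^{3/2}$, and under the spacing assumptions of Section 2.1.

The formula has a simple reading. Discarding $t$ observations moves $\tilde u_i$ by a squared distance of about $p^2t/n^2$. So a memory of $S$ bits costs as much as discarding $p^3/S$ observations. This is the number of observations needed to locate $u_i$ within a subspace small enough to be stored.

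The proofs use several existing ideas.

- The basic recurrence combines Chebyshev iteration and Polyak–Juditsky (1992) averaging with memory on many time scales. Such memory appears in the corner gradient descent of Yarotsky (2025) for positive definite problems.
- The reconstruction step combines Nyström approximation (Tropp et al., 2017) with rational filtering (Sakurai & Sugiura, 2003).
- The lower bound uses the equivariant van Trees identity of Wahl (2021), and a bound on the information in a short message as in Barnes et al. (2020).

Both proofs also exploit the fact that rotating the observations among themselves preserves their sum of squares. In the upper bound, this lets us work directly in the sample eigenbasis. In the lower bound, it isolates randomness that is independent of $C$.

Section 2 states the results, Section 3 describes the algorithm, and Section 4 discusses their scope. The proofs are in the Appendices.

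## 2. Main results

### 2.1 Model specification and assumptions

We let $p\to\infty$ with $p^{3/2}\le n\le p^A$, where $A$ is fixed. The population spectra form a deterministic sequence satisfying the following conditions.

**Assumption 2.1.** The eigenvalues lie in $[\lambda_{\min},1/2]$ for a fixed $\lambda_{\min}>0$. Every interval of length $1/p$ contains at most $p^{o(1)}$ of them.

**Assumption 2.2.** All but $o(p)$ eigenvalues are at distance at least $p^{-1-o(1)}$ from their neighbours.

The constant $1/2$ only fixes the units. Assumption 2.2 is not needed when $n\le p^2$. Examples include equally spaced eigenvalues and, with high probability, independent eigenvalues with a bounded density or the spectrum of a shifted and rescaled GOE matrix.

A *one-pass algorithm with $S$ bits* has at most $2^S$ states. Each new state is a measurable function of the time, the old state and the current observation. Randomization is allowed. The output is a function of the final state and is a nonempty list $\mathcal V$ of at most $p$ unit vectors. Its error for the index $i$ is
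$$e_i=\min_{v\in\mathcal V}\ \min_{\pm}\ \|\tilde u_i\pm v\|^2 .$$
Throughout, $i$ is uniform on $\{1,\dots,p\}$ and independent of the data. "With high probability" means with probability tending to one.

### 2.2 Main result 1: Accuracy attainable with $S$ bits

**Theorem 2.3.** *Fix $\epsilon>0$ and let $p^{1+\epsilon}\le S\le p^2$. There is a one-pass algorithm with $S$ bits, taking a number $\lambda$ as input, with the following property. For every $C$ satisfying Assumptions 2.1 and 2.2, if $|\lambda-\lambda_i|\le p^{-2-\epsilon}S$, then with high probability*
$$e_i\le p^{\epsilon}\,\frac{p^5}{n^2S}.$$
*The algorithm uses $O(S)$ arithmetic operations per observation and returns at most $S/p$ vectors.*

See Appendix B for the proof. The algorithm knows nothing about the eigenvectors of $C$, and $\lambda$ may miss $\lambda_i$ by $p^{-\epsilon}S/p$ mean spacings.

The theorem does not require rotational invariance. Consider the Laplacian of a random $k$-regular graph with fixed $k\ge3$, the test ensemble of Taylor et al. (2016). After rescaling and restriction to the complement of the constant vector, it satisfies Assumption 2.1 with high probability, by the rigidity theorem of Huang et al. (2024). Theorem 2.3 therefore applies to it for $p^{3/2}\le n\le p^2$.

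### 2.3 Main result 2: A lower bound for all algorithms

**Theorem 2.4.** *Fix $\epsilon>0$ and let $p\le S\le p^{2-\epsilon}$. Let $C=U\Lambda U^T$, where $U$ is Haar distributed and the diagonal matrix $\Lambda$ satisfies Assumptions 2.1 and 2.2. For every one-pass algorithm with $S$ bits, even one that knows $\Lambda$ and $i$, with high probability*
$$e_i\ge p^{-\epsilon}\min\Big\{1,\frac{p^5}{n^2S}\Big\}.$$

See Appendix C for the proof. There is no restriction on running time.

### 2.4 Main result 3: The error exponent

The two theorems together determine the exponent.

**Corollary 2.5.** *In the model of Theorem 2.4, let $n=\lceil p^\alpha\rceil$ and $S=\lceil p^\beta\rceil$, with $\alpha\ge3/2$ and $1<\beta<2$. Put $\chi=\max\{0,2\alpha+\beta-5\}$, and give the algorithm $\lambda_i$. For each $\epsilon>0$, some algorithm has $e_i\le p^{-\chi+\epsilon}$ with high probability, and every algorithm has $e_i\ge p^{-\chi-\epsilon}$ with high probability.*

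In particular, a polynomially small error is attainable exactly when $2\alpha+\beta>5$.

## 3. The algorithm

Let $\gamma>0$ be small in terms of $\epsilon$, and set
$$\eta=p^{-2-3\gamma}S,\qquad K=p\eta,\qquad N=p/\eta,\qquad \nu=N/n,\qquad \Gamma=p^\gamma\eta .$$
Here $K$ measures the number of eigenvalues within $\eta$ of $\lambda$, and $N$ is the number of observations needed to resolve that window. Note that
$$\nu^2K=p^{3\gamma}\,p^5/(n^2S).\tag{3.1}$$

Draw a $p\times K'$ matrix $V$ with independent $N(0,1/K')$ entries, where $K'=\lceil p^{2\gamma}K\rceil$. Put $q=\lceil(2A+2)/\gamma\rceil$ and $z_k=\lambda+\mathrm ik\eta$ for $1\le k\le q$. Steps 1 and 2 are run in parallel for each $z=z_k$.

**Step 1: a solver for $(z-C)y=v$.** Write $z=(w+w^{-1})/2$ with $|w|=1-\delta<1$, and let $L=\lceil\log_2(1/\delta)\rceil$. Define a probability generating function
$$\varphi(x)=\sum_{s\ge1}\varphi_sx^s=\sum_{l=1}^L\frac{2^{-l}}{1-2^{-L}}\cdot\frac{2^{-l}x}{1-(1-2^{-l})x}.\tag{3.2}$$
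For a sequence $(f_t)_{t\ge1}$, put $(\Psi f)_t=w\sum_{1\le s<t}\varphi_sf_{t-s}$. This operator is implemented by $L$ exponential moving averages.

Split the observations allotted to the solver into $T$ batches of size $B=\lceil p^{1+\gamma}\rceil$, with sample covariances $\hat C_t$. Compute recursively
$$y=\Psi f,\qquad f_t=2\hat C_ty_t+2v-(\Psi y)_t,\tag{3.3}$$
and return the average of $y_t$ over $T/2<t\le T$. The product $\hat C_ty_t$ is accumulated one observation at a time. The output is a random matrix applied to $v$.

**Step 2: using almost every observation.** Divide the stream into $O(\log n)$ consecutive epochs of sizes $n_r\ge n_0:=\lceil4p^{2\gamma}N\rceil$. The first and last have size $n_0$, and neighbouring sizes differ by a factor of at most $6$. Doubling and then halving the sizes achieves this.

Let $\tilde C_r$ be the sample covariance of epoch $r$, and let $R_r$ be the matrix given by Step 1 on that epoch. Define
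$$\hat R=\sum_{r\ \text{interior}}\frac{n_r}{n-2n_0}\Big[R_{r-1}+R_{r+1}\big(I-(z-\tilde C_r)R_{r-1}\big)\Big].\tag{3.4}$$
We compute only $Y_k=\hat R(z_k)V$. Each bracket uses three epochs in their order of arrival, so one pass suffices.

**Step 3: reconstruction.** Define $c_1,\dots,c_q$ by the partial fraction expansion
$$f(x)=\prod_{k=1}^q\frac{\mathrm ik\eta}{z_k-x}=\eta\sum_{k=1}^q\frac{c_k}{z_k-x}.$$
These numbers depend only on $q$. In factored form, compute
$$\hat F=\eta\sum_{k=1}^q c_k\,\mathrm i\Gamma\,Y_k(I+\mathrm i\Gamma V^TY_k)^{-1}Y_k^T.\tag{3.5}$$
Draw $\theta$ uniformly from $[0,2\pi]$. Return the eigenvectors with nonzero eigenvalues of the real symmetric matrix $\frac12\operatorname{Re}\big[e^{\mathrm i\theta}(\hat F+\hat F^T)\big]$. If a step is undefined or the list is empty, return any unit vector.

The list has at most $2qK'$ members, and $O(qLpK')$ numbers are stored. Section B.6 shows that $O(\log p)$ bits per number suffice. The total is less than $S$ bits for large $p$.

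## 4. Discussion

When $n\ge p^2$ and $S\ge p^{1+2\epsilon}$, Theorem 2.3 gives $e_i\le p^{-\epsilon}(p^2/n)^2$. This is negligible compared with $h_i/n$ for a typical index. At these sample sizes, nearly linear memory reproduces the sample eigenvector to an accuracy finer than the scale in (1.1).

The results have the following limits.

- The algorithm returns a list and does not label its members by index. The lower bound covers lists, and hence also single outputs.
- Below the threshold of Corollary 2.5 we prove an error of at least $p^{-o(1)}$. We expect a constant error there, but do not prove it.
- The bounds match only up to factors $p^{o(1)}$, and they concern all but $o(p)$ indices.
- The lower bound uses the invariance of the ensemble. It makes no claim for sparse populations such as graph Laplacians.

We do not treat $n<p^{3/2}$, where we expect nearly quadratic memory to remain necessary. Non-Gaussian data would require a substitute for the rotation of the observations.

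# Appendices

## A. Preliminary estimates

We write $X\prec Y$ if, for every fixed $\kappa>0$, we have $X\le p^\kappa Y$ with high probability. For deterministic quantities this means $X\le p^{o(1)}Y$. An event is *overwhelming* if its failure probability is smaller than every power of $1/p$. Constants may depend on all fixed parameters. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

We use four known results.

**(F1)** Chevet's inequality (Vershynin, 2018, §8.7), with Gaussian concentration. If $Z$ is a standard Gaussian matrix, every fixed $L^k$ norm of $\|PZQ\|$ is $O(\|P\|_F\|Q\|+\|P\|\|Q\|_F)$.

**(F2)** Martingale differences $d_s$ of size $p\times p$ satisfy $\mathbb E\|\sum d_s\|^2\le O(\log p)\sum\mathbb E\|d_s\|^2$. This follows from the uniform smoothness of the Schatten norm of index $\log p$ (see Ricard & Xu, 2016).

**(F3)** The Bakry–Émery criterion (Anderson et al., 2010, §4.4). Give $SO(d)$, $d\ge8$, the Frobenius metric. Consider a density whose logarithm has Hessian of norm at most $d/8$. It satisfies a Poincaré inequality with constant $O(1/d)$, and under it $1$-Lipschitz functions are sub-Gaussian with variance parameter $O(1/d)$.

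**(F4)** Jirak & Wahl (2022, Proposition 1). Let $H$ be symmetric with eigenpairs $(\mu_j,\psi_j)$, and let $\mu_i$ be at distance $g>0$ from the other eigenvalues. Put $\mathsf d=\sum_j\max(|\mu_j-\mu_i|,g)\psi_j\psi_j^T$. For symmetric $\mathcal E$, let $\rho=\|\mathsf d^{-1/2}\mathcal E\mathsf d^{-1/2}\|$. The $i$th eigenvector $\psi$ of $H+\mathcal E$ satisfies
$$\|\psi\psi^T-\psi_i\psi_i^T\|=O(\rho),\qquad \psi_j^T\psi\psi^T\psi_i=\frac{\psi_j^T\mathcal E\psi_i}{\mu_i-\mu_j}+O(\rho^2)\quad(j\neq i).$$

If $\xi$ is the centred sample covariance of $m\ge p$ observations, then in every fixed $L^k$
$$\|P\xi Q\|=O\big(m^{-1/2}(\|P\|_F\|Q\|+\|P\|\|Q\|_F)\big).\tag{A.1}$$
To see this, symmetrize with an independent copy $X'$ of the data matrix $X$. Write $XX^T-X'X'^T=ZZ'^T+Z'Z^T$, where $Z,Z'=(X\pm X')/\sqrt2$ are independent, and apply (F1) to $Z$ and then to $Z'$. A direct computation also gives $\mathbb E\|P\xi Q\|_F^2=O(\|P\|_F^2\|Q\|_F^2/m)$.

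The next two lemmas hold for $p^{4/3}\le n\le p^A$. Put $\eta_0=\max(p/n,1/p)$.

**Lemma A.1.** *Fix $\kappa>0$. Let $\lambda\in[0,1]$ and $p^\kappa\eta_0\le\eta\le1$, and put*
$$D=(|C-\lambda|+\eta)^{1/2},\qquad \tilde D=(|\tilde C-\lambda|+\eta)^{1/2}.$$
*Then $\|D^{-1}\|_F^2\prec p$, and the following hold on an overwhelming event.*

1. $\varrho:=\|D^{-1}(\tilde C-C)D^{-1}\|\le p^{-\kappa/3}$.
2. $|\tilde\lambda_j-\lambda_j|\le\varrho(|\lambda_j-\lambda|+\eta)$ *for all $j$.*
3. $\|D(\lambda+\mathrm iy-\tilde C)^{-1}D\|\le2$ *for all $y\ge\eta$.*
4. $\|D\tilde D^{-1}\|+\|\tilde DD^{-1}\|=O(\log p)$.

*Proof.* The Frobenius bound follows from Assumption 2.1. Part 1 follows from (A.1) and Markov's inequality. Part 2 follows from $C-\varrho D^2\preceq\tilde C\preceq C+\varrho D^2$, since the maps $x\mapsto x\pm\varrho(|x-\lambda|+\eta)$ are increasing.

Put $D_y=(|C-\lambda|+y)^{1/2}\succeq D$. A Neumann series gives $\|D_y(\lambda+\mathrm iy-\tilde C)^{-1}D_y\|\le2$, which implies part 3.

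Let $P_y$ be the spectral projector of $\tilde C$ on $[\lambda-y,\lambda+y]$. The same bound gives
$$\|DP_y\|\le2\|D_y^{-1}\|\,\|(\lambda+\mathrm iy-\tilde C)P_y\|\le3\sqrt y .$$
Summing over dyadic $y$ yields $\|D\tilde D^{-1}\|=O(\log p)$. Hence $\|\tilde D^{-1}(\tilde C-C)\tilde D^{-1}\|=o(1)$, and we may exchange the roles of $C$ and $\tilde C$. ∎

**Lemma A.2.** *For a uniform index $i$, $\ \tilde r_i:=\sum_{j\ne i}|\tilde\lambda_j-\tilde\lambda_i|^{-1}\prec p$.*

*Proof.* Fix a small $\kappa>0$. First let $n\ge p^{2+\kappa}$, and define $\mathsf d$ from $C$ as in (F4). The two assumptions give $\operatorname{tr}\mathsf d^{-1}\prec p$. Hence $\|\mathsf d^{-1/2}(\tilde C-C)\mathsf d^{-1/2}\|_F\prec p/\sqrt n\le p^{-\kappa/2}$. As in Lemma A.1(2), it follows that $|\tilde\lambda_j-\tilde\lambda_i|\ge|\lambda_j-\lambda_i|/2$ for all $j$, which proves the claim.

Now let $n\le p^{2+\kappa}$. The joint density of the sample eigenvalues and eigenvectors is proportional to
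$$\prod_{j<l}g_{jl}\ \prod_j\tilde\lambda_j^{(n-p-1)/2}\exp\big(-\tfrac n2\tilde\lambda_j\,\tilde u_j^TC^{-1}\tilde u_j\big),\qquad g_{jl}=|\tilde\lambda_l-\tilde\lambda_j| .$$
The logarithmic derivative of the second product in $\tilde\lambda_j$ is
$$F_j=\frac{n-p-1}{2\tilde\lambda_j}-\frac n2\,\tilde u_j^TC^{-1}\tilde u_j .$$
We have $|u^TC^{-1}u-1/\mu|\le u^T|C-\mu|u/(\mu\lambda_{\min})$ for unit $u$ and $\mu>0$. Apply Lemma A.1(4) with $\eta=p^\kappa\eta_0$ on a grid of centres of spacing $\eta$. This gives $F:=\max_j|F_j|\le p^{1+3\kappa}$ on an overwhelming event. Since $F$ has a polynomially bounded fourth moment, $\mathbb EF^2=O(p^{2+6\kappa})$.

Fix $s\in(0,1)$ and integrate by parts against the vector field
$$\phi_j=\sum_{l\ne j}\operatorname{sgn}(\tilde\lambda_j-\tilde\lambda_l)\,g_{jl}^{-s}.$$
There are no boundary terms, because $s<1$. Each pair contributes $2(1-s)g_{jl}^{-1-s}$. Three eigenvalues with successive gaps $a,b$ contribute
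$$\frac{(a+b)^{2-s}-a^{2-s}-b^{2-s}}{ab(a+b)}\ \ge\ 2(1-s)(a+b)^{-1-s},$$
where we used $x^{1-s}\le1-(1-s)(1-x)$ on $[0,1]$. Therefore
$$(1-s)\,\mathbb E\sum_{j<l}(l-j)\,g_{jl}^{-1-s}\le\mathbb E\,F\sum_{j<l}g_{jl}^{-s}.$$
The terms with $Fg_{jl}\le(1-s)(l-j)/2$ can be absorbed on the left. The others are $O(F^{1+s}(l-j)^{-s})$. So the left side is $O(p^{2-s}\,\mathbb EF^{1+s})$.

Since $\sum_{k\ge1}k^{-1/s}<\infty$, Hölder's inequality gives $\tilde r_i^{\,1+s}=O(\sum_l|l-i|\,g_{il}^{-1-s})$. Averaging over $i$ yields $\tilde r_i\prec p^{1+3\kappa+(1-s)}$. Finally, $\kappa$ and $1-s$ are arbitrarily small. ∎

## B. Proof of main result 1

We may assume that the bound in Theorem 2.3 is below $2$, since it is trivial otherwise. For small $\gamma$, (3.1) then gives
$$K\ge p^{\epsilon/2},\qquad \nu\sqrt K\le p^{-\epsilon/3}.\tag{B.1}$$
In particular, Lemma A.1 applies with the algorithm's $\lambda$ and $\eta$.

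In this appendix, $X\lesssim Y$ means $X\prec p^{c\gamma}Y$ for an absolute constant $c$, independent of $\gamma$ and $q$. We choose $\gamma$ last, so that these factors are dominated by the powers in (B.1).

Write $R=(z-C)^{-1}$ and $\tilde R=(z-\tilde C)^{-1}$. Let $D_j$ be the eigenvalues of $D$, and put $\|M\|_*=\|DMD\|$. If $M$ is a function of the $p\times n$ data matrix $X$, let $[M]$ be the norm of its derivative, from $\|\cdot\|_F$ to $\|\cdot\|_*$.

### B.1 The solver

**Lemma B.1.** *The matrix $R'$ produced by Step 1 from $m\ge n_0$ observations satisfies*
$$\mathbb E\|R'-R\|_*^2\prec N/m,\qquad \mathbb E[R']^2\prec1/(m\eta^2).$$

*Proof.* Take $v=I$ and put $\xi_t=\hat C_t-C$. Generating functions turn (3.3) into
$$y_t=\sum_{1\le s<t}G_{t-s}(I+\xi_sy_s),\qquad \sum_sG_sx^s=2w\varphi\,(I-2w\varphi C+w^2\varphi^2)^{-1}.\tag{B.2}$$
At $x=1$ the last expression equals $R$.

Write $\lambda_j=\cos\vartheta_j$ and $\zeta_\pm=we^{\pm\mathrm i\vartheta_j}$. The $j$th eigenvalue of the generating function is
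$$\sum_sG_{j,s}x^s=\frac1{\mathrm i\sin\vartheta_j}\Big(\frac1{1-\zeta_+\varphi}-\frac1{1-\zeta_-\varphi}\Big).$$
Here $\sin\vartheta_j\ge\sqrt3/2$, $\delta\asymp\eta$, and $|1-\zeta_\pm|\ge|w||z-\lambda_j|\ge cD_j^2$. We claim that
$$|G_{j,s}|=O(1),\quad \Big|\sum_{s\le t}G_{j,s}\Big|=O(D_j^{-2}),\quad \sum_{s>t}|G_{j,s}|=O\big(\eta^{-1}e^{-c\eta t/L}\big),\quad \sum_s|G_{j,s}|^2=O(LD_j^{-2}).\tag{B.3}$$

Let $\tau_k$ be the renewal times whose increments have generating function $\varphi$. The $s$th coefficient of $(1-\zeta\varphi)^{-1}$ is $\sum_k\zeta^k\,\mathbb P(\tau_k=s)$. These events are disjoint, which gives the first bound. A partial sum of coefficients is the expectation of a finite geometric sum in $\zeta$. It is thus at most $2/|1-\zeta|$ in modulus, which gives the second bound.

By (3.2), $\varphi'\le8L$ on $[1,1+2^{-L-1}]$. Hence $\varphi(1+\delta/(16L))\le1+\delta/2$, and Chernoff's bound on $\mathbb P(\tau_k>t)$ gives the third bound.

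For the fourth, take $x=e^{\mathrm i\omega}$ with $|\omega|\le\pi$. Each geometric generating function in (3.2) with $2^{-l}\le|\omega|$ has modulus at most $1-c$. If $|\omega|\ge2^{-L}$, these have total weight at least $c|\omega|$. If $|\omega|<2^{-L}$, then $|\omega|\le\delta$. In both cases $|1-\zeta\varphi|\ge c|\omega|$. Also $|1-\varphi|\le2L|\omega|$, because $\varphi'(1)\le2L$. Together these give
$$|1-\zeta\varphi|\ge c\,\big(|1-\zeta|/L+|\omega|\big),$$
and Parseval's identity completes the proof of (B.3).

Put $|M|_K^2=K\|M\|^2+\|M\|_F^2$. By (B.3),
$$\sum_s|G_s|_K^2\prec K/\eta+p=2p,\qquad \Big|\sum_{s\le t}G_sD\Big|_K^2\prec p.$$
By (A.1), $\mathbb E|P\xi_sQ|_K^2=O(|P|_K^2|Q|_K^2/B)$. The random terms in (B.2) are martingale differences, so (F2) gives
$$\mathbb E|y_tD|_K^2\prec p+\frac pB\max_{s<t}\mathbb E|y_sD|_K^2$$
uniformly in $t$. Since $p/B\le p^{-\gamma}$, induction yields
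$$\mathbb E\|y_tD\|^2\prec1/\eta,\qquad \mathbb E\|y_tD\|_F^2\prec p.\tag{B.4}$$

Let $\mathcal I$ be the averaging window, and put $W_s=\sum_{t\in\mathcal I,\,t>s}G_{t-s}$. Then $\|D^2W_s\|=O(1)$ and
$$R'=|\mathcal I|^{-1}\sum_sW_s(I+\xi_sy_s).$$
Since $T\ge p^\gamma/\eta$, the mean differs from $R$ by less than any power of $1/p$. By (F2), (A.1) and (B.4), $\mathbb E\|R'-\mathbb ER'\|_*^2\prec p/(\eta TB)$. This proves the first assertion.

Differentiating (B.2) gives
$$dR'=|\mathcal I|^{-1}\sum_s\Phi_s\,d\hat C_s\,y_s,\qquad \Phi_s=W_s+\sum_{s<t\le T}\Phi_t\xi_tG_{t-s}.$$
The matrices $\Phi_s^T$ obey a recursion of the form (B.2) in reversed time, so they also satisfy (B.4). If $X_s$ is the data matrix of batch $s$, then $\|d\hat C_s\|\le2\|X_s\|\|dX_s\|_F/B$. The three matrices $\Phi_s,X_s,y_s$ are independent. By Cauchy–Schwarz,
$$\mathbb E[R']^2\le\frac{O(1)}{T^2B^2}\sum_s\mathbb E\|D\Phi_s\|^2\,\mathbb E\|X_s\|^2\,\mathbb E\|y_sD\|^2\prec\frac1{TB\eta^2}.\qquad∎$$

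### B.2 Agreement with the sample resolvent

**Lemma B.2.** *The difference $\Delta=\hat R-\tilde R$ satisfies $\mathbb E\|\Delta\|_*^2\lesssim\nu^2$ and $\mathbb E[\Delta]^2\lesssim\nu^2/K$.*

*Proof.* Put $\xi_r=\tilde C_r-C$ and $\xi=\tilde C-C$. The bracket in (3.4) equals
$$R+R_{r+1}\xi_rR_{r-1}-(R_{r+1}-R)(z-C)(R_{r-1}-R).$$
Consider the three independent matrices $D(R_{r\pm1}-R)D$ and $D^{-1}\xi_rD^{-1}$. In $L^2$, each has norm $\prec\sqrt{N/n_r}\le1$ and a derivative of norm $\prec1/(\eta\sqrt{n_r})$.

Subtract $R+R\xi_rR$ from the bracket. Every remaining term contains at least two of these matrices. In $L^2$, the remainder therefore has $\|\cdot\|_*\prec N/n_r$ and $[\,\cdot\,]\prec\sqrt N/(\eta n_r)$. Summing with the weights in (3.4) gives the bounds $\nu$ and $\sqrt N/(\eta n)=\nu/\sqrt K$.

Let $\xi'$ be the weighted average of the interior $\xi_r$. Then
$$\xi'-\xi=\frac{n_0}n\,(2\xi'-\xi_{\rm first}-\xi_{\rm last}),$$
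so $R(\xi'-\xi)R$ obeys the same two bounds up to a factor $p^\gamma$.

Finally, $\tilde R-R-R\xi R=R\xi\tilde R\xi R$, and its derivative is $\tilde R\,d\tilde C\,\tilde R-R\,d\tilde C\,R$. By (A.1) and Lemma A.1(3), it also obeys both bounds. The exceptional event is negligible, since $\|\tilde R\|\le1/\eta$ always. ∎

### B.3 Conditioning on the sample covariance

We now fix $i$ and $\tilde C$ in a set of high probability. On this set Lemmas A.1 and A.2 hold, and, by Markov's inequality, Lemma B.2 holds conditionally on $\tilde C$. In particular, $\operatorname{tr}\tilde D^{-2}\prec p$ and $|\tilde\lambda_i-\lambda|=o(\eta)$.

Until the end of Section B.5, expectations are conditional on $\tilde C$, and matrices are written in its eigenbasis. Put $E=\tilde D\Delta\tilde D$ and $\bar E=\mathbb EE$. By Lemma A.1(4), $\|E\|+\|\bar E\|\lesssim\nu$.

**Lemma B.3.** *The matrix $\bar E$ is diagonal. For fixed complex unit vectors $u,v$,*
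$$\mathbb E|u^T(E-\bar E)v|^2\lesssim\nu^2/K.\tag{B.5}$$
*If $|\tilde\lambda_j-\tilde\lambda_i|\le\eta$, then*
$$|\bar E_{jj}-\bar E_{ii}|\lesssim\sqrt\nu\,|\tilde\lambda_j-\tilde\lambda_i|/\eta.\tag{B.6}$$

*Proof.* Given $\tilde C$, the data have the law of $X_0O$, where $X_0X_0^T=n\tilde C$ and $O$ is Haar on $SO(n)$. The map $O\mapsto X_0O$ is $O(\sqrt n)$-Lipschitz. So (B.5) follows from the Poincaré inequality in (F3) and the bound on $[\Delta]$.

For orthogonal $Q$ we have $\Delta(QX)=Q\Delta(X)Q^T$. Hence the conditional mean $\bar\Delta(\tilde C)$ is a smooth equivariant function of $\tilde C$. Sign changes of the eigenvectors show that it is diagonal.

Let $P=\tilde u_i\tilde u_j^T+\tilde u_j\tilde u_i^T$. We differentiate $\bar\Delta_{ij}$ in the direction $P$ in two ways. A rotation in the $(i,j)$ plane moves $\tilde C$ with velocity $(\tilde\lambda_j-\tilde\lambda_i)P$, and moves $\bar\Delta_{ij}$ with velocity $\bar\Delta_{jj}-\bar\Delta_{ii}$. The map $X\mapsto(I+sP)X$ moves $\tilde C$ with velocity $(\tilde\lambda_j+\tilde\lambda_i)P$, and it carries conditional laws to conditional laws. Therefore
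$$\bar\Delta_{jj}-\bar\Delta_{ii}=\frac{\tilde\lambda_j-\tilde\lambda_i}{\tilde\lambda_j+\tilde\lambda_i}\ \mathbb E\,\frac{d}{ds}\Big|_{s=0}\Delta_{ij}(X+sPX).$$
Since $\|PX\|_F=O(\sqrt n)$, the expectation has modulus $\lesssim\sqrt n\,\nu/(\eta\sqrt K)=\sqrt\nu/\eta^2$. Restoring the weights $\tilde D$ gives (B.6). ∎

### B.4 The reconstruction

We first show that (3.5) recovers $f(\tilde C)$ when $\Delta=0$. Put $\mathcal R(z)=(z-\tilde C+\mathrm i\Gamma VV^T)^{-1}$. We claim that $\|\mathcal R(\lambda)\|=O(1/\Gamma)$ with high probability.

Let $P$ be the spectral projector of $\tilde C$ on $[\lambda-\Gamma,\lambda+\Gamma]$. Put $Q=I-P$, and let $R_Q$ be the inverse of $\lambda-\tilde C$ on the range of $Q$, extended by zero. The rank of $P$ is at most $2\Gamma\operatorname{tr}\tilde D^{-2}=o(K')$. So with high probability $\|V^TP\phi\|\ge\|P\phi\|/2$ for all $\phi$. Moreover, (F1) gives $\||R_Q|^{1/2}V\|^2=O(1/\Gamma)$ with high probability.

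Suppose that $\|\phi\|=1$ and that $r=(\lambda-\tilde C+\mathrm i\Gamma VV^T)\phi$ has norm $a\Gamma$. The imaginary part of $\phi^*r$ gives $\|V^T\phi\|^2\le a$. Since
$$Q\phi=R_Qr-\mathrm i\Gamma R_QVV^T\phi,$$
both $\|Q\phi\|$ and $\|V^TQ\phi\|$ are $O(a+\sqrt a)$. Hence so is $\|P\phi\|$. This forces $a\ge c$ and proves the claim.

It follows that $\mathcal R$ is analytic and $O(1/\Gamma)$ in a disc of radius $c\Gamma$ about $\lambda$. The decay of $f$ at infinity implies $\sum_kc_kk^l=0$ for $0\le l\le q-2$. Taylor's theorem therefore gives
$$\Big\|\eta\sum_kc_k\mathcal R(z_k)\Big\|=O(p^{-q\gamma})=O(\eta\nu^2).$$
By the Woodbury identity, when $Y_k=\tilde R(z_k)V$, the $k$th term of (3.5) is $\eta c_k(\tilde R(z_k)-\mathcal R(z_k))$. The sum is then $f(\tilde C)+O(\eta\nu^2)$.

Next we linearize in $\Delta$. For each node, put
$$\mathsf V=\sqrt\Gamma\,\tilde D^{-1}V,\qquad \mathsf R=\tilde D\tilde R\tilde D,\qquad \Theta=(I+\mathrm i\mathsf V^T\mathsf R\mathsf V)^{-1},\qquad \Pi=\mathrm i\mathsf R\mathsf V\Theta\mathsf V^T,$$
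$$\mathcal L(E)=E\Pi^T+\Pi E^T-\Pi E\Pi^T .$$
We have $\|\mathsf R\|\le\sqrt2$. Also $\|\Theta\|\le1$ for every $V$, because $\operatorname{Im}\tilde R\preceq0$. By (F1), $\|\mathsf V\|$ is $O(p^{\gamma/2})$ in every fixed $L^k$. A Neumann expansion gives
$$\hat F=f(\tilde C)+\eta\tilde D^{-1}\Big[\sum_kc_k\mathcal L_k(E_k)+E'\Big]\tilde D^{-1},\qquad \|E'\|\lesssim\nu^2.$$

We split each $\mathcal L(E)$ into three parts.

1. The entries of $\mathcal L(E-\bar E)$ have second moments $\lesssim\nu^2/K$. This follows from (B.5), because $V$ is independent of the data.
2. The same holds for $\mathcal L(\bar E)-\mathbb E\mathcal L(\bar E)$, by the Gaussian Poincaré inequality. Indeed, $\|d\Pi\|=O\big(p^{\gamma/2}(1+\|\mathsf V\|)^3\|dV\|_F\big)$, and the entries of $V$ have variance $1/K'$.
3. The matrix $\mathbb E\mathcal L(\bar E)$ has norm $\lesssim\nu$. It is diagonal, by sign changes of the rows of $V$.

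The third part also satisfies (B.6). The rows of $V$ are exchangeable, so its $(j,j)$ entry equals its $(i,i)$ entry computed after exchanging positions $i$ and $j$ in $\tilde D$, $\mathsf R$ and $\bar E$. If $a=|\tilde\lambda_j-\tilde\lambda_i|/\eta\le1$, this exchange changes $\mathsf V$ by $O(a\|\mathsf V\|)$, $\mathsf R$ by $O(a)$, and $\bar E$ by $\lesssim a\sqrt\nu$.

Put $\omega_j^2=\eta/(|\tilde\lambda_j-\lambda|+\eta)$ and $\Omega=\operatorname{diag}(\omega_j)$, so that $\sum_j\omega_j^2\prec K$. We have shown that
$$\hat F=\operatorname{diag}\big(f(\tilde\lambda_j)+\ell_j\big)+\Omega(E''+E')\Omega,\qquad \mathbb E|E''_{jl}|^2\lesssim\nu^2/K.\tag{B.7}$$
The numbers $\ell_j$ depend only on $\tilde C$ and the parameters. They satisfy $|\ell_j|\lesssim\nu$ and $|\ell_j-\ell_i|\lesssim\sqrt\nu\,\min(1,|\tilde\lambda_j-\tilde\lambda_i|/\eta)$. Thus the bias does not rotate the eigenvectors, and we never need its value.

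### B.5 The eigenvector

As a function of $u=(x-\lambda)/\eta$, the filter $f$ has nonzero derivative at $0$, and its modulus decreases strictly with $|u|$. Since $|\tilde\lambda_i-\lambda|=o(\eta)$, the diagonal entries $f_j=f(\tilde\lambda_j)+\ell_j$ satisfy
$$|f_j-f_i|\ge c\min(1,|\tilde\lambda_j-\tilde\lambda_i|/\eta).$$

Put $\mu_j=\operatorname{Re}(e^{\mathrm i\theta}f_j)$. Then $|\mu_j-\mu_i|$ is $|f_j-f_i|$ times the absolute cosine of a uniform angle. With high probability all these cosines exceed $p^{-2}$. On that event each reciprocal has expectation $O(\log p)$.

Call $j$ *near* if $|\tilde\lambda_j-\lambda|\le\Gamma$. There are $\lesssim K$ near indices, so Lemma A.2 gives
$$\sum_{j\ne i\text{ near}}|\mu_j-\mu_i|^{-1}\lesssim\eta\tilde r_i+K\lesssim K.$$
For the other indices $|\mu_j|\lesssim\nu$, whereas $|\mu_i|\ge p^{-\gamma}$ with high probability. With $\mathsf d$ defined from $\operatorname{diag}(\mu_j)$ as in (F4), we obtain $\sum_j\omega_j^2/\mathsf d_{jj}\lesssim K$.

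The angle $\theta$ is independent of $E''$. Bounding the contribution of $E''$ in (B.7) by its Frobenius norm, we find that the quantity $\rho$ in (F4) satisfies
$$\rho\lesssim K\big(\nu/\sqrt K+\nu^2\big)\lesssim\nu\sqrt K.$$
The matrix in Step 3 therefore has an eigenvector within $O(\rho)$ of $\pm\tilde u_i$. Its eigenvalue differs from $\mu_i$ by $\lesssim\nu\sqrt K$, so it is nonzero and the vector is on the list. Hence $e_i\lesssim\nu^2K$. By (3.1), this is the bound of Theorem 2.3 once $\gamma$ is small enough.

### B.6 Finite precision

Round every stored number to a multiple of $p^{-A'}$. The moving averages are contractions, so rounding acts in (3.3) as an extra forcing of size $p^{O(1)-A'}$, where the exponent $O(1)$ does not depend on $A'$. The response to a forcing at time $s$ is given by $\Phi_s$.

By (B.4), all the matrices $\Phi_s$ and $y_s$ are polynomially bounded with high probability. The same argument bounds the response of each individual iterate. So the stored numbers remain polynomially bounded, and $Y_k$ changes by $p^{O(1)-A'}$. The inverses in (3.5) have norm at most $2$. For a large constant $A'$, the resulting change in $\hat F$ is absorbed in $E'$. This completes the proof of Theorem 2.3. ∎

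## C. Proof of main result 2

We show that the algorithm forgets a few entries of the covariance of the earliest observations, and that these entries move $\tilde u_i$.

Fix the random seed of the algorithm. We may assume $\epsilon\le1/2$. We may also assume $S\ge p^3/n$, since raising $S$ to that value does not change the claimed bound. Put
$$\gamma=\epsilon/10,\qquad b=\lfloor p^{1-2\gamma}\rfloor,\qquad d=2b,\qquad \eta_1=p^{3\gamma-2}S,\qquad \eta_2=d/p,\qquad m=\lceil20/\gamma\rceil.$$
Let $t$ be the largest multiple of $b$ not exceeding $\min(p^{3-4\gamma}/S,\ p^{-2-\gamma}n^2)$. Put $\sigma=\sqrt t/n$ and $\varpi=\min\{1,p^5/(n^2S)\}$. Then $t\le p^2$, $t=o(n)$ and $p^{3\gamma}\eta_0\le\eta_1\le\eta_2$. Moreover,
$$\tfrac12p^{-4\gamma}\varpi\le(p\sigma)^2\le p^{-\gamma},\qquad \frac bt+\frac{t\eta_1}p+\frac S{p\eta_1d}+\frac S{d^2}=O(p^{-\gamma}).\tag{C.1}$$

### C.1 The effect of the first $t$ observations

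Let $H$ be the sample covariance of $x_{t+1},\dots,x_n$, with eigenpairs $(\mu_j,\psi_j)$. The vectors $c_j=U^T\psi_j$ can be taken to be functions of $\Xi=(U^Tx_s)_{s>t}$. This array is independent of $U$ and of the first $t$ observations.

For $k=1,2$, let $W_k$ be the coordinate subspace on which $|\Lambda-\lambda_i|\le\eta_k$. Assumption 2.1 gives $\dim W_k\prec p\eta_k$. For a lower bound, partition $[0,1]$ into intervals of length $\eta_k$. Those containing fewer than $p\eta_k/\log p$ eigenvalues account for $o(p)$ indices. So $\dim W_k=p^{1+o(1)}\eta_k$ with high probability.

Define $\mathsf d$ from $H$ as in (F4). Lemma A.2 gives $\operatorname{tr}\mathsf d^{-1}\prec p$, and Markov's inequality gives $\mu_{i+m}-\mu_i\prec1/p$. Apply Lemma A.1 to $H$, with centre $\lambda_i$ and scale $p^\kappa\eta_0$ for arbitrarily small $\kappa$. It gives
$$\|\mathsf d^{-1/2}(C-H)\mathsf d^{-1/2}\|\prec p\eta_0,\qquad \operatorname{dist}(c_j,W_1)^2\prec\eta_0/\eta_1\le p^{-3\gamma}\quad(i\le j\le i+m).\tag{C.2}$$
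From now on, fix $(i,\Xi)$ in a set of high probability on which these bounds hold.

We have $\tilde C=H+\mathcal E$, where
$$\mathcal E=\frac1n\sum_{s\le t}(x_sx_s^T-C)+\frac tn(C-H).$$
In the basis $(\psi_j)$, the entries of the first term have second moments $O(\sigma^2)$. Hence $\rho\prec p\sigma+tp\eta_0/n\le2p\sigma$.

Suppose that $e_i\le p^{-\epsilon}\varpi$, and let $v\in\mathcal V$ attain the minimum. By (F4) and (C.1), for $i<j\le i+m$,
$$\sigma^{-1}\big|\psi_j^T\mathcal E\psi_i-(\mu_i-\mu_j)\psi_j^Tvv^T\psi_i\big|\prec\frac{\sqrt{e_i}}{p\sigma}+p\sigma=O(p^{-\gamma/2}).\tag{C.3}$$
We will show that no list of size $p$ predicts these $m$ entries so accurately.

### C.2 Randomness independent of $C$

Split the first $t$ observations into blocks of size $b$. Generate block $k$ as the first $b$ columns of $Y_kO_k$. Here $Y_k$ has $d$ independent $N(0,C)$ columns, and $O_k$ is an independent Haar element of $SO(d)$. The sum of the outer products in the block is
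$$\tfrac12Y_kY_k^T+\tfrac12Y_kJ_kY_k^T,\qquad J_k=O_k\operatorname{diag}(I_b,-I_b)\,O_k^T .$$

Let $M_k$ be the state of the algorithm after block $k$. Let $\mathcal G$ be the $\sigma$-field generated by $U$ and all the $Y_k$. Let $\mathcal F$ be generated by $\mathcal G$ and all the $M_k$. Since $\Xi$ is fixed, the output $\mathcal V$ is $\mathcal F$-measurable.

Prescribing the states imposes a separate condition on each $O_k$. So the $O_k$ are independent given $\mathcal F$, and $A_k=\mathbb E[J_k\mid\mathcal F]$ depends only on $(M_{k-1},M_k,Y_k)$.

Put $a_{k,j}=Y_k^T\psi_j$ and
$$Z_k=\frac1{2\sqrt t}\big(a_{k,j}^TJ_ka_{k,i}\big)_{i<j\le i+m}\in\mathbb R^m .$$
The vector $(\sigma^{-1}\psi_j^T\mathcal E\psi_i)_j$ equals $\sum_kZ_k$ plus a $\mathcal G$-measurable term.

We need two facts about $J=J_k$. First, it is a centred, orthogonally invariant, traceless symmetric matrix with $\|J\|_F^2=d$. Its covariance is therefore a multiple of the identity on the traceless symmetric matrices, and
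$$\mathbb E(a^TJa')^2\asymp\|a\|^2\|a'\|^2/d.\tag{C.4}$$
Second, (F3) gives $\mathbb Ee^{\operatorname{tr}(JQ)}\le e^{O(\|Q\|_F^2/d)}$. By Jensen's inequality, the mean of $J$ on an event of probability $\pi$ has squared Frobenius norm $O(d^{-1}\log(1/\pi))$. Averaging over the at most $2^S$ values of $M_k$ gives
$$\mathbb E\big[\|A_k\|_F^2\mid M_{k-1},Y_k\big]=O(S/d).\tag{C.5}$$

### C.3 The memory does not locate the relevant directions

**Lemma C.1.** *Let $j\ne l$ lie in $\{i,\dots,i+m\}$. Let $Q$ be a $d\times d$ matrix with $0\preceq Q\preceq I$ that is a function of $(M_{k-1},Y_k,\psi_l)$. Then, uniformly in $k$ and $Q$,*
$$\mathbb E\,a_{k,j}^TQa_{k,j}\prec\mathbb E\operatorname{tr}Q+dp^{-\gamma/2}.$$

*Proof.* Put $W_1'=W_1\cap c_l^\perp$ and $W_2'=W_2\cap c_l^\perp$. Write $U=U_0\Omega$, with $U_0$ Haar and $\Omega$ independent and Haar on $SO(W_2')$. Condition on $U_0$, and choose coordinates in which $U_0=I$. Then $\psi_l=c_l$ is fixed and $C=\Omega\Lambda\Omega^T$.

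Let $\phi$ be the projection of $c_j$ on $W_1'$. Since $c_j\perp c_l$, (C.2) gives $\|c_j-\phi\|^2\prec p^{-3\gamma}$. Hence $\mathbb E\|a_{k,j}-Y_k^T\Omega\phi\|^2\prec dp^{-3\gamma}$, and we may replace $a_{k,j}$ by $Y_k^T\Omega\phi$.

Let $P$ be the projector on $W_2$. On an overwhelming event $\|PY_k\|^2\le\bar d$, where $\bar d=10(d+\dim W_2)\prec d$. On this event put $T=PY_kQY_k^TP/\bar d$, and otherwise put $T=0$. Then $0\preceq T\preceq I$ and $\operatorname{tr}T\le\operatorname{tr}Q$. It suffices to prove
$$\mathbb E\,\phi^T\Omega^TT\Omega\phi\prec\mathbb E\operatorname{tr}T/d+p^{-\gamma/2}.\tag{C.6}$$

*A van Trees inequality.* Let $W\subseteq W_2'$ have an orthonormal basis $(w_r)$, and suppose that $\|(\Lambda-\lambda_i)w\|\le y\|w\|$ on $W$. Let $0\preceq T'\preceq I$ be any randomized function of $t'$ observations, and put $T'_{rs}=w_r^T\Omega^TT'\Omega w_s$. We claim that
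$$\mathbb ET'_{11}\le\frac1{\dim W}\sum_r\mathbb ET'_{rr}+O\Big(y\sqrt{t'/\dim W}\Big).\tag{C.7}$$

Multiply $\Omega$ on the right by a rotation in the plane $(w_1,w_r)$, and differentiate $\mathbb ET'_{1r}$. The invariance of Haar measure gives
$$\mathbb E(T'_{11}-T'_{rr})=\mathbb E\,T'_{1r}s_r,$$
where $s_r$ is the score of this rotation. The commutator of its generator with $\Lambda^{-1}$ has Frobenius norm $O(y)$, so $\mathbb Es_r^2=O(t'y^2)$. Sum over $r$ and apply Cauchy–Schwarz, using $\sum_r(T'_{1r})^2\le1$. This proves (C.7).

Let $P'$ be the projector on $W_1'$. The matrix $T$ depends on at most $2t$ observations. By (C.7) and (C.1), the left side of (C.6) is at most
$$\mathbb E\operatorname{tr}(T\Omega P'\Omega^T)/\dim W_1'+p^{-\gamma/2+o(1)}.$$

*A union bound over the states.* For each possible value $M$ of $M_{k-1}$, let $T_M$ be the corresponding matrix, which is a function of $Y_k$ alone. Put
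$$g_M(\Omega)=\frac{\operatorname{tr}(T_M\Omega P'\Omega^T)}{\dim W_1'}-\frac{\operatorname{tr}T_M}{\dim W_2'} .$$
This function is Lipschitz with constant $2/\sqrt{\dim W_1'}$. Given only $Y_k$, the log-density of $\Omega$ is, up to a constant,
$$-\tfrac12\operatorname{tr}\big[\Omega(\Lambda^{-1}-\lambda_i^{-1})P\,\Omega^T\,PY_kY_k^TP\big].$$
When $\|PY_k\|^2\le\bar d$, its Hessian has norm $O(\eta_2\bar d)=o(\dim W_2')$. So (F3) and (C.1) give
$$\mathbb E\max_M\big(g_M-\mathbb E[g_M\mid Y_k]\big)=O\Big(\sqrt{S/(\dim W_1'\,\dim W_2')}\Big)\prec p^{-\gamma/2}.$$

The state maximizing $\mathbb E[g_M\mid Y_k]$ is a function of only $d$ observations. Apply (C.7) to the corresponding matrix, with $W=W_2'$ and with $w_1$ running over an orthonormal basis of $W_1'$. This gives $\mathbb E\max_M\mathbb E[g_M\mid Y_k]\le p^{o(1)}\eta_2\prec p^{-2\gamma}$. Combining the bounds proves (C.6). ∎

We apply the lemma twice. First take $Q=\mathbb E[A_k^2\mid M_{k-1},Y_k]$. It satisfies $Q\preceq I$, and its trace is $O(S/d)$ by (C.5). Therefore
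$$\mathbb E\|A_ka_{k,i}\|^2\prec dp^{-\gamma/2}.$$
Next take $Q'=\mathbb E[A_ka_{k,i}a_{k,i}^TA_k\mid M_{k-1},Y_k,\psi_i]$. Its expected trace has just been bounded. By Jensen's inequality and (C.4), $\|Q'\|=O(\|a_{k,i}\|^2/d)$, which is $O(1)$ on an overwhelming event. Applying the lemma to a constant multiple of $Q'$ on that event gives
$$\mathbb E(a_{k,j}^TA_ka_{k,i})^2\prec dp^{-\gamma/2}.$$
In both applications we used that $O_k$ is independent of $(\mathcal G,M_{k-1})$. Summing over the blocks,
$$\sum_k\mathbb E\big\|\mathbb E[Z_k\mid\mathcal F]\big\|^2\prec p^{-\gamma/2}.\tag{C.8}$$

### C.4 The forgotten entries are not concentrated

With high probability, $\|Y_k^T\psi\|^2\asymp d$ for all $k$ and all unit vectors $\psi$ in the span of $\psi_i,\dots,\psi_{i+m}$. Then (C.4) gives
$$\sum_k\mathbb E[Z_kZ_k^T\mid\mathcal G]\succeq cI.$$
By (F3), $\mathbb E\|Z_k\|^4=O((b/t)^2)$.

The matrices $\mathbb E[Z_kZ_k^T\mid\mathcal F]-\mathbb E[Z_kZ_k^T\mid\mathcal G]$ are martingale differences as the states are revealed in order. Their sum therefore has second moment $O(b/t)=o(1)$. Together with (C.8), this shows that with high probability
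$$\operatorname{Cov}\Big(\sum_kZ_k\,\Big|\,\mathcal F\Big)\succeq\tfrac c2I.\tag{C.9}$$

Put $r=p^{-\gamma/10}$. Outside an event of probability $o(1)$, (C.3) shows the following: if $e_i\le p^{-\epsilon}\varpi$, then $\sum_kZ_k$ lies within $r$ of an $\mathcal F$-measurable set of at most $p$ points of $\mathbb R^m$.

By mollification, choose a function with values in $[0,1]$ that equals $1$ within distance $r$ of this set, vanishes beyond distance $3r$, and has third derivatives $O(r^{-3})$. Given $\mathcal F$, the $Z_k$ are independent. Replace them one at a time by Gaussian vectors with the same conditional means and covariances. By Taylor's theorem, the conditional expectation of the function changes by
$$O\Big(r^{-3}\sum_k\mathbb E\big[\|Z_k\|^3\mid\mathcal F\big]\Big).$$
This has mean $O(r^{-3}\sqrt{b/t})=O(p^{-\gamma/5})$.

On the event (C.9), the Gaussian sum has a bounded density. Its expectation of the function is then $O(pr^m)=O(1/p)$. Hence $\mathbb P(e_i\le p^{-\epsilon}\varpi)\to0$, which proves Theorem 2.4. ∎
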